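# When Is a Single Burst the Optimal Constant-Power DoS Attack on a Kalman Filter? An Eigenvalue Threshold for Symmetric Single-Output Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker with limited energy jams an SINR-based link on which packets are lost independently, even when no attack is present. The known optimal schedules for this problem assume that the sensor transmits its local estimate, so that one delivered packet resets the error. We treat the Kalman filter with intermittent measurements, whose error depends on the entire loss history. The plant has any order, a symmetric system matrix, isotropic process noise and a scalar output. The filter is stationary before the attack, and performance is the mean-square one-step prediction error.

We prove that if the eigenvalues satisfy $0\le a_ia_j\le1$ for all $i\ne j$, then one uninterrupted burst is an optimal constant-power attack. This holds for both the terminal and the average error, for every horizon and budget, and for every sensor and link with finite unattacked error. Both inequalities are sharp. The upper one is necessary for the terminal error among positive semidefinite matrices whose second eigenvalue is below one. The lower one is necessary for the average error among stable matrices. The proof expands the Riccati recursion in walks along the time axis and reflects these walks after averaging over the losses.

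For time-varying power, under the same condition, we find the optimal order of the powers for the terminal error. With finitely many power levels, each of finite stationary error, we also find the maximal cumulative error up to a term sublinear in the budget. Finally, when local estimates are transmitted, we find the optimal order of time-varying powers for the average error of every plant.

## I. Introduction

Cyber-physical systems close their estimation and control loops over wireless links, which are open to anyone who can radiate interference. A Denial-of-Service (DoS) attacker lowers the signal-to-interference-plus-noise ratio (SINR) at the receiver and thereby makes packet losses more likely. Interference costs energy, so a security assessment must identify the worst attack that a given budget can buy.

Zhang et al. [1] showed that jamming consecutive slots maximizes the remote estimation error on a link that is otherwise perfect. Qin et al. [2] proved that a single burst remains optimal when packets are also lost naturally. Zhang et al. [3] added the choice of the power level, and Qin et al. [4] combined the two features in an SINR-based model. They gave sufficient conditions for the longest affordable constant-power burst to be optimal, and dynamic programs for an attacker that overhears acknowledgments. Attacks on several plants are studied in [5]–[7].

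In all these works the sensor runs a Kalman filter and transmits its estimate. The remote error is then a function of the time since the last delivery. If the sensor transmits its measurement, as in the standard model of Sinopoli et al. [8], this reduction is lost. The covariance becomes a random composition of noncommuting Riccati maps.

Much less structure is known in that model. Rules that place the valuable measurements last have been derived for terminal-cost sensor scheduling [9]–[11]. Leong et al. [12] obtained threshold transmission policies for scalar plants and gave counterexamples for vector plants. To our knowledge, the optimal jamming schedule for the average error on a lossy link has not been found for any class of coupled higher-order plants. One obstacle is that interchanging adjacent slots does not work: moving a loss closer to the terminal time can reduce the terminal error (Example 1).

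This paper solves the scheduling problem for a class of plants of arbitrary order. For symmetric single-output plants with isotropic process noise and a stationary filter, the contributions are as follows.

1. If $0\le a_ia_j\le1$ for $i\ne j$, a single burst is an exactly optimal constant-power attack for both the terminal and the average prediction error (Theorems 1 and 2). The class contains all first-order plants, sampled diffusions on undirected networks, and plants with one arbitrarily unstable mode whose other modes decay fast enough.
2. Among positive semidefinite matrices with second eigenvalue $a_2<1$, bursts are always optimal for the terminal error if and only if $a_1a_2\le1$. Among stable matrices, they are always optimal for the average error if and only if the matrix is semidefinite (Theorem 3).
3. Under the condition in item 1, with finitely many power levels of finite stationary error, an explicit burst is asymptotically optimal for the average error among all time-varying allocations (Theorem 4). For first-order plants, some exactly optimal allocation has no gaps (Proposition 3).

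The reflection method also removes the constant-power restriction from the scheduling theorem of [2], [4], for every plant in their model (Theorem 5).

Several ingredients are classical. Walk expansions of Gaussian covariances are used in [13], and supermodularity of spectral functions of M-matrices is established in [14]. Sorting values across a mirror is two-point symmetrization [15]. Reflections were combined with correlation inequalities for the Ising model in [16], and we use the FKG inequality [17]. The main new tool is Proposition 1, a reflection inequality for the causal filter that holds after averaging over random losses.

Section II states the problem. Sections III and IV treat the terminal and the average error. Section V proves necessity, and Section VI allows time-varying power. Sections VII and VIII contain examples and conclusions. The longer proofs are in the Appendix.

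*Notations:* A prime denotes transposition, $\mathrm{Tr}$ the trace and $\otimes$ the Kronecker product. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. A matrix is *nonnegative* if all its entries are nonnegative, and *stable* if its spectral radius is below one. The first coordinate vector is $e_1$.

## II. Problem Setup

The plant and the sensor are

$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$

with $x_k\in\mathbb R^d$ and $y_k\in\mathbb R$. The noises are independent, white and Gaussian, with covariances $qI$ and $R$, where $q,R>0$. By scaling, we take $q=1$.

The sensor transmits $y_k$, and the attacker applies power $\delta_k\ge0$. Let $\xi_k=1$ if the packet is lost and $\xi_k=0$ otherwise. The $\xi_k$ are independent with $\Pr(\xi_k=1)=\beta(\delta_k)$. For packets of $L$ bits, the SINR model of [4] is

$$\beta(\delta)=1-\Big[1-\mathcal Q\Big(\sqrt{2\delta^sG^s/(\delta G^a+N_0)}\Big)\Big]^L. \tag{1}$$

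Here $\mathcal Q$ is the Gaussian tail function, $\delta^s$ is the sensor power, $G^s$ and $G^a$ are channel gains, and $N_0$ is the noise power. We allow any nondecreasing function $\beta$ with values in $[0,1]$. The natural loss probability is $\alpha=\beta(0)$.

As in [8], performance is measured by the prediction covariance. Let $P_k$ be the covariance of $x_{k+1}$ given the packets received up to time $k$. Then

$$P_k=AP_{k-1}A'+I-(1-\xi_k)\frac{AP_{k-1}C'CP_{k-1}A'}{CP_{k-1}C'+R}. \tag{2}$$

The right side is nondecreasing in $P_{k-1}$ and in $\xi_k$, and it is at least $I$. Hence the solution $P_k^N$ started from $P_{-N}^N=I$ is nondecreasing in $N$. For a sequence $b=(b_t)_{t\in\mathbb Z}$ of loss probabilities, define

$$F_k(b)=\lim_{N\to\infty}\mathbb E[\mathrm{Tr}\,P_k^N]. \tag{3}$$

This function depends only on the $b_t$ with $t\le k$ and is nondecreasing in each of them. It is unchanged when $b$ and $k$ are shifted together.

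Let $j(\delta)$ be the value of (3) for the constant sequence $\beta(\delta)$, that is, the stationary error under constant power $\delta$. We assume throughout that $j(0)<\infty$.

An attack $\delta=(\delta_1,\dots,\delta_T)$ is chosen in advance. It defines $b_t=\beta(\delta_t)$, with $\delta_t=0$ outside $\{1,\dots,T\}$. Thus the filter is stationary when the attack begins. The *terminal error* and the *average error* are

$$J^T(\delta)=F_T(b),\qquad J^A(\delta)=\frac1T\sum_{k=1}^TF_k(b).$$

Both are finite, because $P_k\le AP_{k-1}A'+I$.

*Problem 1:* For $J=J^T$ or $J=J^A$,

$$\max\ J(\delta)\quad\text{s.t.}\quad \delta\in\{0,\delta^a\}^T,\quad \underline\delta\le\delta^a\le\overline\delta,\quad \sum_{k=1}^T\delta_k\le\Delta,$$

where $0<\underline\delta\le\Delta$.

An attack is a *burst* if the slots with positive power are consecutive.

## III. Optimal Static Attack Energy Management for Terminal Error

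### A. Sufficient Condition

Let $a_1,\dots,a_d$ be the eigenvalues of $A$, with multiplicity. Our condition is

$$A=A',\qquad 0\le a_ia_j\le1\quad\text{for all } i\ne j. \tag{4}$$

It holds for every $A$ when $d=1$. It also holds for $A=e^{-\mathcal L}$ with $\mathcal L$ symmetric and positive semidefinite, such as a graph Laplacian with or without leakage.

We first write the error as a positive sum over walks on the time axis.

*Definition 1:* A *template* $\tau$ consists of an integer $m\ge0$, a set $\mathcal I\subseteq\{0,\dots,m\}$ containing $0$ and $m$, and nonnegative integers $\mu_0,\dots,\mu_m$. Its set of walks $\mathcal W_k^N(\tau)$ consists of the integer sequences $(t_0,\dots,t_m)$ with

$$|t_i-t_{i-1}|\le1,\qquad t_i>-N,\qquad t_i=k\ \text{ for } i\in\mathcal I .$$

The *occupation* of slot $t$ by a walk is $n_t=\sum_{i:\,t_i=t}\mu_i$.

*Lemma 1:* Let $A$ be symmetric with $a_1>\dots>a_d>0$ and $a_1\ne1$, and let $a_1a_2<1$ if $d\ge2$. Let $(A,C)$ be observable. Then there are constants $\eta>1$ and $c_\tau\ge0$, depending only on $(A,C,R)$, such that for every $k>-N$ and every loss pattern,

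$$\mathrm{Tr}\,P_k^N=d+\sum_\tau c_\tau\sum_{\mathcal W_k^N(\tau)}\ \prod_t\eta^{\xi_tn_t}, \tag{5}$$

with the convention that $\xi_t=1$ for $t>k$.

*Proof:* See the Appendix. ∎

The plant enters (5) only through the constants. Any linear inequality that holds for every template therefore holds for all these plants.

### B. A Reflection Inequality

*Lemma 2 (FKG inequality [17]):* Let $\pi$ be a positive function on $\{-1,1\}^p$ such that

$$\pi(\sigma\vee\tilde\sigma)\,\pi(\sigma\wedge\tilde\sigma)\ge\pi(\sigma)\,\pi(\tilde\sigma),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then any two nondecreasing functions have nonnegative covariance under the probability distribution proportional to $\pi$.

*Definition 2:* Fix $k$ and a mirror $h\in\frac12\mathbb Z$ with $h<k$. Write $\bar t=2h-t$. The sequence $b^h$ is obtained from $b$ by setting

$$b^h_t=\max(b_t,b_{\bar t}),\qquad b^h_{\bar t}=\min(b_t,b_{\bar t})\qquad(h<t\le k),$$

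and leaving all other entries unchanged.

*Proposition 1:* Suppose that (4) holds. The following statements are true whenever the values of $F_k$ involved are finite.

1. $F_k(b^h)\ge F_k(b)$.
2. Let $h<s\le k$ and $b_s\ge b_{\bar s}$. If $\tilde b$ is obtained from $b$ by increasing $b_s$, then
$$F_k(\tilde b^h)-F_k(b^h)\ge F_k(\tilde b)-F_k(b).$$
3. The increase of $F_k$ caused by raising one entry of $b$ is nondecreasing in all other entries.

*Proof:* See the Appendix. ∎

Statements 1 and 2 give the exact schedules. Statement 3 is used only in Section VI.

### C. Closed-form Schedule

*Theorem 1:* Suppose that (4) holds. Among all orderings of any $T$ given powers, the nondecreasing one maximizes $J^T$. In particular, Problem 1 for the terminal error has a solution of the form

$$\delta_*=(0,\dots,0,\delta^a,\dots,\delta^a).$$

*Proof:* Among the maximizing orderings, take one with the largest value of $\sum_{t=1}^Tt\,b_t$. Suppose that $b_s>b_t$ for some $1\le s<t\le T$. Apply Definition 2 with $k=T$ and $h=(s+t)/2$.

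A mirror pair whose earlier slot is at most $0$ is unchanged, because that slot carries the smallest possible probability $\alpha$. Hence $b^h$ is another ordering of the same probabilities. It is also maximizing by Proposition 1, and its value of $\sum t\,b_t$ is strictly larger. This contradiction proves the first claim.

For a fixed set of attacked slots, the largest feasible power is optimal. Problem 1 therefore has a solution, and sorting it gives the stated form. ∎

*Remark 1:* The proof also applies with $b_t=0$ for $t\le0$. Thus Theorem 1 remains true if the filter starts from its loss-free steady state.

## IV. Optimal Static Attack Energy Management for Average Error

A reflection increases the error at times after the mirror, but it can decrease the error at earlier times. We therefore split the average error into the contributions of the individual attacks and bound each one separately.

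### A. Marginal Effect of One Attack

Fix $\delta^a$. For a finite set $U\subset\mathbb Z$, write $F_k(U)$ for (3) with loss probability $\beta(\delta^a)$ on $U$ and $\alpha$ elsewhere.

*Proposition 2:* Suppose that (4) holds, and let $s\le k$. Among all sets $U$ of $i-1$ slots earlier than $s$, the difference

$$F_k(U\cup\{s\})-F_k(U)$$

is maximized by $U=\{s-i+1,\dots,s-1\}$.

*Proof:* If $U$ is any other such set, there is a slot $t\notin U$ with $\min U<t<s$. Take $h=(\min U+t)/2$.

The reflection replaces each $u\in U$ with $u<h$ and $\bar u\notin U$ by $\bar u$, and $\bar u\le t$. The resulting set $U^h$ therefore consists of $i-1$ slots earlier than $s$. Its sum is strictly larger than that of $U$, because $\min U$ moves to $t$.

Since $\bar s<\min U$, the slots $s$ and $\bar s$ both carry probability $\alpha$ under $U$. Statement 2 of Proposition 1 gives

$$F_k(U^h\cup\{s\})-F_k(U^h)\ge F_k(U\cup\{s\})-F_k(U).$$

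The sum of the slots is an integer that is bounded above. After finitely many repetitions we reach $\{s-i+1,\dots,s-1\}$. ∎

### B. Closed-form Schedule

*Theorem 2:* Suppose that (4) holds. For every $\delta^a$ and every $n\le T$, attacking the slots $1,\dots,n$ maximizes $J^A$ among all schedules with $n$ attacks of power $\delta^a$. In particular, Problem 1 for the average error has a solution of the form

$$\delta_*=(\delta^a,\dots,\delta^a,0,\dots,0).$$

*Proof:* Let the attacked slots be $s_1<\dots<s_n$, and put $S_i=\{s_1,\dots,s_i\}$. An attack has no effect on earlier errors, so

$$TJ^A=Tj(0)+\sum_{i=1}^n\sum_{k=s_i}^T\big[F_k(S_i)-F_k(S_{i-1})\big]. \tag{6}$$

By shift invariance, the maximum in Proposition 2 depends only on $i$ and $k-s$. Denote it by $M(i,k-s)\ge0$. Since $s_i\ge i$,

$$TJ^A\le Tj(0)+\sum_{i=1}^n\sum_{l=0}^{T-s_i}M(i,l)\le Tj(0)+\sum_{i=1}^n\sum_{l=0}^{T-i}M(i,l).$$

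Both inequalities are equalities when $s_i=i$ for all $i$. ∎

The burst comes first, whereas in [2], [4] it is centered. The difference is due to the initial condition: those papers start from the smallest possible error, while our filter is already stationary.

*Remark 2:* The optimal schedules do not depend on the plant. Theorems 1 and 2 therefore also hold for several independent subsystems sharing the link, provided that each satisfies (4). This covers every symmetric $A$ when the whole state is measured in isotropic noise.

### C. Exhaustive Search for the Power Level

Under (4), Problem 1 is now reduced to at most $T$ candidates. For each $n\le\min\{T,\lfloor\Delta/\underline\delta\rfloor\}$, take the burst of length $n$ and power $\min\{\overline\delta,\Delta/n\}$. Place it last for the terminal error and first for the average error.

## V. Necessity of the Eigenvalue Condition

Fix $A$ and one of the two indexes. We say that *bursts are always optimal* if Problem 1 has a burst among its solutions for all $C$, $R$ and $\beta$ with $j(0)<\infty$, and for all horizons, budgets and power ranges.

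*Theorem 3:* Let $A$ be symmetric, with $d\ge2$.

1. Suppose that $a_1\ge\dots\ge a_d\ge0$ and $a_2<1$. Bursts are always optimal for the terminal error if and only if $a_1a_2\le1$.
2. Suppose that $A$ is stable. Bursts are always optimal for the average error if and only if $a_ia_j\ge0$ for all $i,j$.

In both cases the counterexamples need only two attacks, and they can be realized by a link (1), for which $\alpha>0$.

*Proof:* See the Appendix. ∎

The first threshold compares two rates. Seen from the terminal time, the signal of an unstable mode in a sample of age $l$ is of size $a_1^{-l}$. The correlation of the second mode decays like $a_2^l$. If $a_2>1/a_1$, old samples can be valuable because they help to cancel the second mode, while samples of intermediate age are nearly worthless. The attacker then gains by skipping the intermediate ones.

## VI. Attack Energy Management with Time-Varying Power

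Let $\Phi=\{\phi_0,\dots,\phi_\ell\}$ be a finite set of powers with $0=\phi_0<\phi_1<\dots<\phi_\ell$.

*Problem 2:*

$$\max\ J^A(\delta)\quad\text{s.t.}\quad\delta\in\Phi^T,\quad\sum_{k=1}^T\delta_k\le\Delta.$$

### A. Optimal Value and Power Level

Let $\hat\jmath$ be the least concave function on $[0,\phi_\ell]$ that is at least $j$ on $\Phi$. Choose

$$\delta^a_*\in\arg\max_{\phi\in\Phi\setminus\{0\}}\frac{j(\phi)-j(0)}{\phi}.$$

*Theorem 4:* Suppose that (4) holds and that $j(\phi_\ell)<\infty$. For $0<\Delta\le T\phi_\ell$, the optimal value $J^A_{\max}$ of Problem 2 satisfies

$$T\hat\jmath(\Delta/T)-\varepsilon(\Delta)\le TJ^A_{\max}\le T\hat\jmath(\Delta/T), \tag{7}$$

where $\varepsilon(\Delta)$ does not depend on $T$ and $\varepsilon(\Delta)/\Delta\to0$ as $\Delta\to\infty$.

The lower bound is achieved by a burst with at most two power levels. If $\Delta\le T\delta^a_*$, it is achieved by a burst of constant power $\delta^a_*$.

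*Proof:* We first prove the following bound, which is a form of Lorentz's rearrangement inequality [18]:

$$\sum_{k=1}^TF_k(b)\le\sum_{k=1}^Tj(\delta_k). \tag{8}$$

Build the attack in stages $r=1,\dots,\ell$. At stage $r$, visit the slots with $\delta_s\ge\phi_r$ in increasing order, and raise each power from $\phi_{r-1}$ to $\phi_r$. When slot $s$ is raised, all earlier powers are at most $\phi_r$ and all later ones are at most $\phi_{r-1}$.

Let $b^{(l)}$ correspond to power $\phi_r$ at times $t\le-l$ and power $\phi_{r-1}$ afterwards. By statement 3 of Proposition 1, raising slot $s$ increases $F_{s+l}$ by at most $F_0(b^{(l)})-F_0(b^{(l+1)})$. The sum over $l\ge0$ telescopes and is at most $j(\phi_r)-j(\phi_{r-1})$. Summing over slots and stages gives (8). The upper bound in (7) follows because $\hat\jmath$ is concave and nondecreasing.

For the lower bound, choose $\phi>\tilde\phi$ in $\Phi$ and $\lambda\in[0,1]$ with

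$$\Delta/T=\lambda\phi+(1-\lambda)\tilde\phi,\qquad\hat\jmath(\Delta/T)=\lambda j(\phi)+(1-\lambda)j(\tilde\phi).$$

If $\Delta\le T\delta^a_*$, we may take $\phi=\delta^a_*$ and $\tilde\phi=0$. Use power $\phi$ in the first $\lfloor\lambda T\rfloor$ slots and $\tilde\phi$ in the others. This attack is feasible, and $\sum_kj(\delta_k)\ge T\hat\jmath(\Delta/T)-j(\phi_\ell)$.

Let $j_i(\phi)$ be the expected trace after $i$ steps of (2) from $I$ under power $\phi$. By (3), $j_i(\phi)\uparrow j(\phi)$. The error in the $i$th slot of a block of power $\phi$ is at least $j_i(\phi)$, and the error in an idle slot is at least $j(0)$. A block of positive power has at most $\Delta/\phi_1$ slots. Hence (7) holds with

$$\varepsilon(\Delta)=j(\phi_\ell)+2\sum_{1\le i\le\Delta/\phi_1}\ \max_{\phi\in\Phi}\,[j(\phi)-j_i(\phi)].$$

The summands tend to zero, so $\varepsilon(\Delta)=o(\Delta)$. ∎

### B. First-Order Plants

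For $d=1$ there is also an exact statement. It uses an interchange of adjacent slots of the kind familiar from scalar sensor scheduling [9]–[11].

*Proposition 3:* Let $d=1$. Moving the positive powers of any attack to the first slots, in their original order, does not decrease $J^A$. Hence Problem 2 has a solution that is a burst.

*Proof:* The case $A=0$ is trivial. Otherwise put $\theta=C^2/R$, $z_k=1/P_k$ and $\psi(z)=z/(A^2+z)$. Then

$$z_k=\psi\big(z_{k-1}+\theta(1-\xi_k)\big).$$

The function $\psi$ is increasing and concave. The recursion stays in the region $z>0$, $z\ge1-A^2$, where the slope of $\psi$ is at most one. Therefore $\psi(\psi(z+\theta))\le\psi(\psi(z)+\theta)$. In words, a delivery followed by a loss leaves at least as much error as a loss followed by a delivery.

Suppose that an attacked slot with loss probability $b_s$ is followed by an idle slot. Exchanging them transfers probability $b_s-\alpha$ from the pattern (loss, delivery) to the pattern (delivery, loss). This makes the covariance stochastically larger from the second of the two slots onward.

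Let $s_i$ be the $i$th attacked slot. Move all earlier idle slots to the front, where they preserve the stationary distribution. It follows that $P_{s_i-1}$ is stochastically no larger than the covariance just before the $i$th attack of the compressed schedule.

Now use the decomposition (6), with each attack keeping its own power. For fixed later losses, $P_k$ is the reciprocal of a positive, increasing, concave function of $z_{s_i-1}+\theta(1-\xi_{s_i})$. It is thus convex and decreasing in that variable. The effect of losing packet $s_i$ is consequently nonnegative and nondecreasing in $P_{s_i-1}$.

So each term of (6) is at most the term of the compressed schedule with the same $i$ and the same lag $k-s_i$. The additional terms of the compressed schedule are nonnegative. ∎

### C. Comparison with Existing Results

In this subsection only, consider the model of [2], [4]. The plant is arbitrary, the sensor transmits its steady-state local estimate, and packet $0$ is delivered. By Lemma 2 of [4], the trace of the error covariance at time $k$ is

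$$c_0+\sum_{l=1}^kc_l\,\xi_k\xi_{k-1}\cdots\xi_{k-l+1},\qquad c_l\ge0. \tag{9}$$

For constant power, [2] proves that a centered burst maximizes the average error. Reflection gives the corresponding statement for arbitrary powers. The order is the symmetric decreasing one of Hardy, Littlewood and Pólya [19].

*Theorem 5:* In this model, let any $T$ powers be given, and put $h_*=T/2+3/4$. The average error is maximized by ordering the powers so that $\delta_t$ is nonincreasing in $|t-h_*|$.

*Proof:* Set $b_t=0$ outside $\{1,\dots,T\}$. By (9), it suffices to show that the stated order maximizes, for each $l$,

$$N_l(b)=\sum_{I}\prod_{t\in I}b_t,$$

where $I$ runs over the integer intervals with $l$ elements.

For $h\in\frac12\mathbb Z$, give the larger entry of each mirror pair to the slot nearer to $h_*$. This permutes the entries in $\{1,\dots,T\}$, because these are the $T$ integers nearest to $h_*$.

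An interval that is its own mirror image keeps its product. Pair every other interval $I$ with its mirror image $\bar I$. The product over $I\cap\bar I$ is unchanged. The sets $I\setminus\bar I$ and $\bar I\setminus I$ are mirror images lying on opposite sides of $h$. For nonnegative numbers,

$$\prod_i x_i+\prod_i y_i\le\prod_i\max(x_i,y_i)+\prod_i\min(x_i,y_i),$$

since the two terms on each side have the same product and the largest of the four is on the right. Hence $N_l$ does not decrease.

Among the maximizers of $N_l$, take one that minimizes $\sum_tb_t|t-h_*|$. If two slots violated the stated order, reflection about their midpoint would strictly decrease this sum. ∎

In that model, Problem 2 is therefore solved exactly by examining at most $\binom{T+\ell}{\ell}$ allocations in place of $(\ell+1)^T$.

## VII. Examples

Both examples use $A=\mathrm{diag}(a_1,a_2)$ with $a_1>1>a_2>0$, and $C=(\epsilon,1)$. The filter starts in its loss-free steady state. The *excess* of a loss pattern is the increase it causes in the terminal trace, and a loss at time $T-l$ has *lag* $l$. All numbers are exact limits obtained from (13)–(15) in the Appendix.

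*Example 1 (a later loss can do less harm):* Let $a_2=1/2$, so that (4) holds for $a_1\le2$. Take the limits $\epsilon\to0$, $R\to0$ and $a_1\downarrow1$, in this order. Up to a common factor, the series (14) becomes $1+\frac12s+\frac12s^2+\cdots$, and (15) becomes $1-\frac12s$. The excesses of two losses at lags $\{2,3\}$, $\{1,3\}$ and $\{0,1\}$ are then in the ratio

$$\tfrac23:\tfrac25:2 .$$

Moving one loss from lag 2 to lag 1 lowers the error. The reflection that exchanges lags 2 and 1 also exchanges lags 3 and 0, and it raises the error, in agreement with Proposition 1.

*Example 2 (the threshold):* Let $a_1=2$. By Theorem 3, bursts are always optimal for the terminal error exactly when $a_2\le1/2$. Take $a_2=0.8$ and $R=15/19$. As $\epsilon\to0$, the excesses of a single loss at lags $0$, $1$ and $2$ are in the ratio

$$1:0:\tfrac9{2009}.$$

For small $\epsilon$, two sufficiently weak attacks therefore do more damage at lags $0$ and $2$ than at lags $0$ and $1$.

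## VIII. Conclusions

We studied energy-limited jamming of a stationary Kalman filter that receives measurements over a lossy link. For symmetric single-output plants with isotropic process noise, the condition $0\le a_ia_j\le1$ makes a single burst an optimal constant-power attack for both prediction error indexes. Each half of the condition is necessary within the classes of Theorem 3. Under the same condition, with finitely many powers of finite stationary error, we also identified an asymptotically optimal allocation for the average error.

Three questions are not settled here. The first is whether an exactly optimal time-varying attack can always be taken without gaps when $d\ge2$. The second is the average error from a nonstationary initial covariance. The third is the case of plants that are not symmetric or that have several unstable modes.

## Appendix

### Proof of Lemma 1

*Step 1: choice of coordinates.* Put

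$$B=A+A^{-1},\qquad c=A^{-1/2}C',\qquad\theta=\|c\|^2/R,\qquad\eta=1+\theta .$$

For $i\ge2$ we have $a_i<\min(a_1,1/a_1)$. Hence the eigenvalues $a_i+1/a_i$ of $B$ are distinct, and the smallest one belongs to $a_1$.

By observability, $c$ has a nonzero component along every eigenvector. So $c,-Bc,\dots,(-B)^{d-1}c$ is a basis. Orthonormalize it and use the resulting coordinates, which changes neither the process noise covariance nor any trace. Now $c=\|c\|e_1$, and $B$ is tridiagonal with negative entries next to the diagonal. By the Perron–Frobenius theorem, the unit eigenvector $\zeta$ belonging to $a_1$ can be taken to have positive entries.

Define

$$\Gamma=\max(a_1-1/a_1,\,0)\,\zeta\zeta',\qquad\tilde A=A-\Gamma,$$

and let $G_0=0$ and $G_{M+1}=(B-G_M)^{-1}$. Along the $i$th eigenvector this is a scalar recursion that increases to $\min(a_i,1/a_i)$, which is the corresponding eigenvalue of $\tilde A$. Thus $G_M\le\tilde A$, $G_M\to\tilde A$, and $B-G_M$ is positive definite.

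A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. By induction, every $G_M$ is nonnegative. Therefore $\tilde A$, $\Gamma$ and $A=\tilde A+\Gamma$ are nonnegative.

*Step 2: the precision matrix of the trajectory.* The condition $P^N_{-N}=I$ says that $x_{-N+1}$ has prior covariance $I$. Given the received measurements, the quadratic form in the Gaussian density of $(x_{-N+1},\dots,x_k)$ is

$$\|x_{-N+1}\|^2+\sum_{t=-N+1}^{k-1}\|x_{t+1}-Ax_t\|^2+\sum_{t=-N+1}^k(1-\xi_t)\frac{(Cx_t)^2}R .$$

Substitute $u_t=A^{1/2}x_t$. Then

$$\|x_{t+1}-Ax_t\|^2=u_{t+1}'A^{-1}u_{t+1}-2u_{t+1}'u_t+u_t'Au_t .$$

The precision matrix $\mathcal K$ of the $u_t$ is therefore block tridiagonal with off-diagonal blocks $-I$. Its diagonal blocks are $B+\theta(1-\xi_t)e_1e_1'$, except that $B$ is replaced by $A^{-1}$ at $t=k$. Writing $[\,\cdot\,]_{kk}$ for the diagonal block at time $k$, we have

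$$\mathrm{Tr}\,P_k^N=d+\mathrm{Tr}\big(A[\mathcal K^{-1}]_{kk}\big).$$

Extend the time axis to $-N<t\le k+M$, with $\xi_t=1$ for $t>k$. Let $\mathcal K_M$ be block tridiagonal with off-diagonal blocks $-I$ and diagonal blocks

$$B+\theta(1-\xi_t)e_1e_1'-\mathbf 1_{\{t=k\}}\Gamma .$$

The part indexed by the $M$ added slots is positive definite, since its pivots are $B-G_i$. Eliminating it subtracts $G_M$ from the block at time $k$. Because $B-\Gamma=A^{-1}+\tilde A$, the Schur complement is $\mathcal K$ with $\tilde A-G_M\ge0$ added to that block. Hence $\mathcal K_M$ is positive definite, and $[\mathcal K_M^{-1}]_{kk}\to[\mathcal K^{-1}]_{kk}$.

*Step 3: expansion.* Let $\kappa=\|B\|+\theta+2$, so that $\mathcal K_M\le\kappa I$. With $H=\kappa I-\mathcal K_M$,

$$\mathcal K_M^{-1}=\sum_{r\ge0}\kappa^{-r-1}H^r .$$

Define three matrices indexed by time. Let $W$ have entries $W_{st}=\mathbf 1_{\{|s-t|\le1\}}$, let $D=\mathrm{diag}(\eta^{\xi_t})$, and let $E$ be the projection onto slot $k$. Since $\eta^{\xi_t}=1+\theta\xi_t$,

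$$H=W\otimes I+I\otimes B_0+D\otimes e_1e_1'+E\otimes\Gamma, \tag{10}$$

where $B_0=(\kappa-1)I-B-\eta e_1e_1'$ is nonnegative.

Expand $H^r$ using (10). Each term contributes a product of two factors to $\mathrm{Tr}(A[H^r]_{kk})$. The first is the trace of a product of nonnegative $d\times d$ matrices. It is nonnegative and does not depend on $k$, $N$, $M$ or the losses.

The second factor is the $(k,k)$ entry of a product of the matrices $W,I,D,E$. Each $W$ makes one step of a walk, each $D$ adds one to the current $\mu_i$, and each $E$ forces the current position to be $k$. This entry is therefore the inner sum in (5) for some template, restricted to walks that stay at or below $k+M$.

All terms are nonnegative. Letting $M\to\infty$ by monotone convergence and collecting equal templates gives (5). ∎

### Proof of Proposition 1

It suffices to prove the statements for $\mathbb E[\mathrm{Tr}\,P_k^N]$ with $N$ large, and then to let $N\to\infty$. For fixed $N$ this quantity is continuous in $(A,C)$, and it is unchanged when $A$ is replaced by $-A$. Up to this sign, every pair satisfying (4) is a limit of pairs covered by Lemma 1. We may therefore assume (5).

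Set $b_t=1$ for $t>k$, and define $\Lambda_p(n)=1-p+p\eta^n$. Independence of the losses gives

$$\mathbb E[\mathrm{Tr}\,P_k^N]=d+\sum_\tau c_\tau\sum_{\mathcal W_k^N(\tau)}\ \prod_t\Lambda_{b_t}(n_t). \tag{11}$$

Each factor is positive and nondecreasing in $b_t$, which proves statement 3.

For the other statements we use two properties of $\Lambda$ on $n\ge0$:

- $\log\Lambda_p$ is convex, because $\Lambda_p$ is a mixture of exponentials.
- If $\tilde p\ge p$, then $\Lambda_{\tilde p}/\Lambda_p$ is at least one and is nondecreasing.

*Folding the walks.* Take $N$ with $-N<h$. Fix a template, and group its walks according to the distances $r_i=|t_i-h|$. Fix one such sequence of distances. Consider all integer sequences with these distances and with steps of size at most one, ignoring the other two constraints of Definition 1 for the moment.

Consecutive positions can lie on opposite sides of $h$ only if $r_{i-1}+r_i\le1$. Join the indices $i-1$ and $i$ whenever $r_{i-1}+r_i>1$. This divides the indices with $r_i>0$ into classes. Each class lies on one side of $h$, and the sides of different classes can be chosen freely. The sequences are thus in bijection with the sign vectors $\sigma$ having one entry per class, where $+1$ denotes the later side.

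For $t>h$, the occupation $n_t(\sigma)$ is an affine function of $\sigma$ with nonnegative coefficients. Moreover, $n_{\bar t}(\sigma)=n_t(-\sigma)$, and $n_t+n_{\bar t}$ is constant. If $h$ is an integer, $n_h$ is constant as well.

Let $\chi(\sigma)$ be the indicator of the two omitted constraints. The constraint $t_i=k$ can only force a sign to be $+1$, because $k>h$. The same is true of $t_i>-N$, because $-N<h$. Hence $\chi$ is nondecreasing.

*The symmetric weight.* Put $\gamma_t=\min(b_t,b_{\bar t})$ and

$$\pi(\sigma)=\prod_t\Lambda_{\gamma_t}(n_t(\sigma)).$$

Then $\pi(-\sigma)=\pi(\sigma)$. The contribution of the pair $\{t,\bar t\}$ to $\log\pi$ is a convex function of $n_t(\sigma)$, since $n_t+n_{\bar t}$ is constant. A convex function of an affine function with nonnegative coefficients is supermodular. So $\pi$ satisfies the hypothesis of Lemma 2.

If $g$ is nondecreasing, then $g(\sigma)-g(-\sigma)$ is nondecreasing and has mean zero under $\pi$. Lemma 2 therefore gives, for all nondecreasing $f$ and $g$,

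$$\sum_\sigma\pi(\sigma)f(\sigma)\,[g(\sigma)-g(-\sigma)]\ge0 . \tag{12}$$

*Statement 1.* Take

$$f(\sigma)=\chi(\sigma)\prod_{t>h}\frac{\Lambda_{b_t}(n_t(\sigma))}{\Lambda_{\gamma_t}(n_t(\sigma))},\qquad g(\sigma)=\prod_{t>h}\frac{\Lambda_{b_{\bar t}}(n_t(\sigma))}{\Lambda_{\gamma_t}(n_t(\sigma))}.$$

Both functions are nonnegative and nondecreasing. Under $b$, the chosen group of walks contributes $\sum_\sigma\pi(\sigma)f(\sigma)g(-\sigma)$ to the inner sum of (11).

Under $b^h$, every slot $t>h$ carries $\max(b_t,b_{\bar t})$ and its mirror image carries $\gamma_t$. This includes the slots $t>k$, where $b_t=1$. Since $\Lambda_{b_t}\Lambda_{b_{\bar t}}=\Lambda_{\max(b_t,b_{\bar t})}\Lambda_{\gamma_t}$, the group now contributes $\sum_\sigma\pi(\sigma)f(\sigma)g(\sigma)$.

The difference is the left side of (12). Summing over groups and templates proves statement 1.

*Statement 2.* Because $b_s\ge b_{\bar s}$, increasing $b_s$ changes neither $\pi$ nor $g$. It adds to $f$ the function

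$$f(\sigma)\left[\frac{\Lambda_{\tilde b_s}(n_s(\sigma))}{\Lambda_{b_s}(n_s(\sigma))}-1\right].$$

This function is nondecreasing, as a product of two nonnegative nondecreasing functions. Applying (12) to it and summing gives $F_k(\tilde b^h)-F_k(\tilde b)\ge F_k(b^h)-F_k(b)$, which is statement 2. ∎

### Proof of Theorem 3

Sufficiency follows from Theorems 1 and 2. For necessity, take $\underline\delta=\overline\delta=\delta^a$ and $\Delta=2\delta^a$, and write $\beta$ for $\beta(\delta^a)$. We first construct examples with $\alpha=0$ in which two separated attacks strictly beat every burst. We then pass to $\alpha>0$.

*Effect of finitely many losses.* Let $(A,C)$ be detectable, and let $\bar P$ be the loss-free steady state of (2). Put

$$\bar R=C\bar PC'+R,\qquad K=A\bar PC'/\bar R,\qquad\Psi=A-KC .$$

The matrix $\Psi$ is stable [20]. Let $\omega_0=1$, $\omega_i=-C\Psi^{i-1}K$ for $i\ge1$, and $\omega_i=0$ for $i<0$. If $P_0=\bar P$ and $U$ is the set of lost slots in $\{1,\dots,k\}$, then

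$$P_k=\bar P+\bar R\,VG^{-1}V', \tag{13}$$

where $V$ has columns $\Psi^{k-t}K$ and $G$ has entries $G_{st}=\sum_{l\le k}\omega_{l-s}\omega_{l-t}$, for $s,t\in U$.

To see this, add an independent Gaussian offset $o_t$ of variance $\varrho$ to each $y_t$ with $t\in U$. Losing these packets is the limit $\varrho\to\infty$. Run the steady-state predictor on the modified data.

Its residuals are $\nu_l+\sum_t\omega_{l-t}o_t$, where the original innovations $\nu_l$ are independent with variance $\bar R$. These residuals carry the same information as the modified data. Its error in predicting $x_{k+1}$ is $\tilde x-Vo$, where $\tilde x$ has covariance $\bar P$ and is independent of the $\nu_l$ and $o_t$. The conditional covariance of $o$ is $(\varrho^{-1}I+G/\bar R)^{-1}$, and $G$ is invertible because $\omega_0=1$. Letting $\varrho\to\infty$ proves (13).

*Case 1: $a_2<1<a_1a_2$.* Diagonalize $A$ and take $C=(\epsilon,1,0,\dots,0)$ with $\epsilon>0$. The unobserved modes are stable and contribute a constant, so we may assume that $d=2$.

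The following calculation needs only $a_1>1>a_2>0$. Let $\varphi(z)=\det(zI-\Psi)$ and $p_i(z)=(z-a_i)(z^{-1}-a_i)$. The spectral factorization identity of the Kalman filter [20] reads

$$\bar R\,\varphi(z)\varphi(z^{-1})=Rp_1(z)p_2(z)+p_1(z)+\epsilon^2p_2(z).$$

As $\epsilon\to0$, the right side tends to $p_1(Rp_2+1)$. The roots of $\varphi$ lie inside the unit circle, so $\varphi(z)\to(z-1/a_1)(z-f)$, where $f\in(0,a_2)$ solves

$$R\,(a_2-f)(f^{-1}-a_2)=1 .$$

Every $f\in(0,a_2)$ arises from some $R>0$, and $f\to0$ as $R\to0$.

The identity $\varphi(z)/\det(zI-A)=1+C(zI-A)^{-1}K$ gives

$$\epsilon K_1=\frac{\varphi(a_1)}{a_1-a_2},\qquad K_2=\frac{\varphi(a_2)}{a_2-a_1},\qquad(zI-\Psi)^{-1}K=\frac1{\varphi(z)}\begin{bmatrix}K_1(z-a_2)\\K_2(z-a_1)\end{bmatrix}.$$

Thus $\epsilon K_1$ tends to a constant $\kappa_1\ne0$, while $K_2$ stays bounded. Coefficient by coefficient, as $\epsilon\to0$,

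$$\epsilon\sum_{l\ge0}\Psi^lK\,s^l\to\kappa_1\,\frac{1-a_2s}{(1-s/a_1)(1-fs)}\,e_1, \tag{14}$$

$$\sum_{l\ge0}\omega_ls^l\to\frac{(1-a_1s)(1-a_2s)}{(1-s/a_1)(1-fs)} . \tag{15}$$

Since $a_1a_2>1$, we can choose $R$ so that $f=a_2-1/a_1$. The fraction in (14) is then

$$1+0\cdot s-(f/a_1)s^2+\cdots .$$

By (13), a single loss at lag $l$ increases the trace by $D_l=\bar R\,\|\Psi^lK\|^2/\sum_{i\le l}\omega_i^2$. Hence $D_1/D_0\to0$ and $D_1/D_2\to0$. Fix $\epsilon$ with $D_1<\min(D_0,D_2)$.

For $T=3$ and a set $S$ of two attacked slots,

$$J^T=\mathrm{Tr}\,\bar P+\beta\sum_{s\in S}D_{3-s}+O(\beta^2).$$

For small $\beta$, the set $\{1,3\}$ strictly beats both $\{1,2\}$ and $\{2,3\}$.

*Case 2: $A$ is stable and has eigenvalues of both signs.* Put $\Pi=(I-A^2)^{-1}$ and $\rho(g)=CA^g\Pi C'$. Choose a nonzero $C'$ in the span of one eigenvector with positive eigenvalue and one with negative eigenvalue, so that $\rho(1)=0$. Then $\rho(2)>0$. Let $p=A\Pi C'$.

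Let $R\to\infty$ and put $\epsilon=1/\bar R$. Then $\bar P\to\Pi$, $K=\epsilon(p+o(1))$ and $\Psi\to A$. In particular, $\|\Psi\|$ is eventually bounded by a constant below one. It follows that

$$\omega_g=-\epsilon\rho(g)+o(\epsilon)\quad(g\ge1),\qquad\sum_{i\ge1}\omega_i^2=O(\epsilon^2).$$

Let $w_0$ be the value of $\sum_k\mathrm{Tr}(P_k-\bar P)$ over the infinite horizon for one loss. Let $2w_0+w(g)$ be its value for two losses $g$ slots apart. In the latter case, at every time from the second loss onward, the diagonal entries of $G$ are $1+O(\epsilon^2)$ and the off-diagonal entry is $\omega_g+O(\epsilon^2)$. Uniformly in time,

$$G^{-1}-\mathrm{diag}(G)^{-1}=\epsilon\rho(g)\begin{bmatrix}0&1\\1&0\end{bmatrix}+o(\epsilon).$$

The term $\mathrm{diag}(G)^{-1}$ accounts for the two single losses. Summing (13) over time, with the geometric bound on $\Psi^l$, gives

$$w(g)=2\epsilon^2\rho(g)\,p'A^g\Pi p+o(\epsilon^2).$$

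Since $\rho(1)=0$ and $\rho(2)\,p'A^2\Pi p>0$, we can fix $R$ with $w(2)>w(1)$.

Take $\beta=1/4$. Over the infinite horizon, two attacks $g$ slots apart cause the expected total excess $2\beta w_0+\beta^2w(g)$. Every term of this total is nonnegative, so on a finite horizon any burst causes at most $2\beta w_0+\beta^2w(1)$. The excess of the set $\{1,3\}$ tends to $2\beta w_0+\beta^2w(2)$ as $T\to\infty$. For large $T$ it strictly beats every burst.

*Passage to $\alpha>0$.* Keep $C$, $R$, $T$ and $\beta$ fixed. The stationary covariance $P_0=\lim_NP_0^N$ is at least $\bar P$. After a delivery, the optimal update of a covariance $X$ is at most the fixed-gain update $\Psi X\Psi'+RKK'+I$. Consider the linear equation

$$X=\alpha AXA'+(1-\alpha)(\Psi X\Psi'+RKK')+I .$$

Its linear part has spectral radius below one at $\alpha=0$, and hence for small $\alpha$. Its solution $X_\alpha$ then satisfies $X_\alpha\ge I$, and $X_\alpha\to\bar P$ as $\alpha\to0$. Induction from $P^N_{-N}=I$ gives $\mathbb E[P_0]\le X_\alpha$. Thus $j(0)<\infty$, and $P_0\to\bar P$ in mean.

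For each loss pattern on $\{1,\dots,T\}$, the trace of $P_k$ is a continuous function of $P_0$ bounded by a multiple of $\mathrm{Tr}\,P_0$. Both indexes are therefore continuous at $\alpha=0$, and the strict inequalities persist for small $\alpha>0$. Finally, every pair $0<\alpha<\beta<1/2$ is produced by (1) with suitable $N_0$ and $\delta^a$. ∎
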